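\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs,natbib,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\A}{\textsf{A}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\tilde p}
\newcommand{\tn}{\tilde n}
\newcommand{\tJ}{\tilde J}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{On the Exact Tradeoff between Consistency, Robustness,\\ and Smoothness in Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A searcher who is given a prediction of the position of a target on a line has three competing goals: consistency, robustness, and smoothness. For $b\ge2$ and $\rho\in(0,1]$, Benomar and Perchet gave a randomized algorithm with consistency $\frac{b+1+2\rho}{b-1}$ and smoothness factor $\frac{4(b+1)}{\rho}$, whose ratio is at most $1+\frac{2b^2}{b-1}$ with probability $1$. We determine the optimal tradeoff on a range of parameters that contains all of theirs, by giving a new algorithm and an exactly matching lower bound for all randomized algorithms. In particular, with the same robustness and smoothness, the term $2\rho$ can be replaced by $\frac{3\rho}{2b+1}$, and the order $\rho/b$ cannot be improved.
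\end{abstract}

\section{Introduction}

Competitive analysis evaluates an online algorithm on its worst instance, against an optimum that knows the instance beforehand. It gives no credit for using forecasts, although these are often available. The learning-augmented framework \citep{LV18,PSK18} supplies the algorithm with a prediction of unknown quality, and evaluates it by three criteria:
\begin{itemize}
\item Consistency: its ratio to the optimum when the prediction is exact.
\item Robustness: its ratio under the worst possible prediction.
\item Smoothness: the rate at which the ratio grows with the prediction error.
\end{itemize}

\paragraph{Consistency, robustness, and smoothness in line search.}
A searcher starts at the origin and looks for a target at an unknown position $x$, with $|x|\ge1$. It receives a prediction $y$, with error $\eta=|x-y|$, and pays the distance $\ALG(x,y)$ that it travels. For deterministic algorithms, the Pareto-optimal pairs of consistency and robustness are \citep{Ang23}
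\[
c_b=\frac{b+1}{b-1}\qquad\text{and}\qquad r_b=1+\frac{2b^2}{b-1}\;,\qquad b\ge2\;.
\]
\citet{BP25} observed that the algorithm attaining them is brittle: an arbitrarily small error can bring its ratio close to $r_b$. They repaired this by running it on a random perturbation of $y$. The resulting guarantee has the following form.

\begin{definition}[Optimal consistency]\label{def}
A randomized algorithm is \emph{almost surely $r$-robust} if $\Pr(\ALG(x,y)\le r|x|)=1$ for all $x,y$. It is \emph{$(c,\sigma)$-smooth} if, for all $x,y$,
\begin{equation}\label{eq:smooth}
\frac{\E[\ALG(x,y)]}{|x|}\le c+\sigma\,\frac{\eta}{|x|}\;.
\end{equation}
We denote by $c^*(b,\sigma)$ the infimum of all $c$ for which some almost surely $r_b$-robust algorithm is $(c,\sigma)$-smooth, and call $c^*(b,\sigma)-c_b$ the \emph{price of smoothness}.
\end{definition}

Theorem 2.3 of \citet{BP25} shows that, for $b\ge2$ and $\rho\in(0,1]$, one can achieve
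\begin{equation}\label{eq:BP}
c=\frac{b+1+2\rho}{b-1}\qquad\text{with}\qquad\sigma=\frac{4(b+1)}{\rho}\;,
\end{equation}
and that the factor $\sigma$ drops to $c-1$ when $y\ge x>0$. They give no lower bound, and we know of no later improvement of \eqref{eq:BP}.

\subsection{Contributions}

Our main result, Theorem \ref{thm:main}, determines $c^*(b,\sigma)$ exactly for all $b\ge2$ and $\sigma\ge2b+8$. Since $4(b+1)/\rho\ge2b+8$, this covers every choice of parameters in \eqref{eq:BP}. The optimal algorithm also keeps the factor $c-1$ for $y\ge x>0$. Its turn points and its consistency are given by the fixed point of an explicit contraction. For $b\le5/2$, this reduces to one scalar equation (Corollary \ref{cor:closed}).

We then estimate the price of smoothness on the larger range $\sigma\ge8$. Theorem \ref{thm:price} gives explicit bounds which imply, uniformly in $b\ge2$,
\begin{equation}\label{eq:jb}
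c^*(b,\sigma)-c_b=\frac{2j_b}{(b-1)\sigma}\big(1+O(1/\sigma)\big)\;,\qquad
j_b:=1+\max\Big\{\frac{2b-1}{b^2-b+1},\frac{b}{(b-1)^2}\Big\}\in(1,3]\;.
\end{equation}
The price paid in \eqref{eq:BP} is $\frac{8(b+1)}{(b-1)\sigma}$. It always exceeds the optimal one by a factor of at least $(4b+2)/3$.

For $8\le\sigma<2b+8$ we obtain only these estimates, not the exact value, and we do not treat $\sigma<8$.

\subsection{Related work}

\paragraph{Brittleness and smoothness.}
Brittleness was identified by \citet{EADL24}, who proposed to prescribe the ratio as a function of the error. For one-max search, \citet{BCPA25} obtained deterministic algorithms that are both Pareto-optimal and smooth. For search problems, \citet{Ang24} studied deterministic strategies with a fixed tolerance to errors. The perturbation behind \eqref{eq:BP} was recently applied to contract scheduling by \citet{ZDDPA26}.

\paragraph{Randomized search and bidding.}
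Randomly shifted geometric strategies are optimal for line search without predictions \citep{KRT96}. For online bidding with a prediction, randomized tradeoffs between consistency and robustness were studied by \citet{AS25}, and optimal strategies were found by \citet{DSDA26} and \citet{Lee26}. From the last two works we borrow the idea of sampling a monotone function at uniformly shifted integers, and of obtaining that function from a delay equation. Their robustness is measured in expectation. Here it constrains every realization, which changes both the equation and the lower bound.

\paragraph{Almost sure guarantees.}
Bounds on every realization are the pure tail constraints of \citet{DILMV24}. \citet{BBST26} found the optimal expected ratio for line search under such a constraint, without predictions. As in their work, our lower bound applies Yao's principle to robust deterministic strategies only. To analyze our distribution of targets, we use the greedy bound for submodular functions, which is due to Edmonds and was developed on continuous domains by \citet{Bach19}. We prove the form of it that we need.

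\section{Optimal Smooth Algorithm for Line Search}

A deterministic strategy is a sequence of excursions on alternating sides of the origin. Excursion $i$ goes to distance $d_i$ and comes back. With $S_i=\sum_{j\le i}d_j$, a target $x$ found in excursion $i$ costs $|x|+2S_{i-1}$. Throughout, we write
\[
a=\frac b{b-1}\;,\qquad R=ab=a+b\;,\qquad \eps=\frac1{R-1}\;,\qquad \kappa=1+\eps=R\eps\;,\qquad L=\frac\sigma2\;.
\]
Thus $1<a\le2$, $R\ge4$, $\eps\le1/3$, $r_b=1+2R$ and $c_b=1+2(a-1)$. We will repeatedly use the identities
\begin{equation}\label{eq:id}
\frac ab=a-1\;,\qquad \frac\kappa b=\eps a\;,\qquad \kappa+\eps a^3=a^2\;,\qquad \frac{1+a}{R}=1-\frac1{a^2}\;.
\end{equation}
In this notation, $j_b=1+\eps(a+\max\{1,a^3/b\})$. Finally, let $\psi(h)=(e^h-1)/h$. Its power series gives
\begin{equation}\label{eq:psi}
h\le2(\psi(h)-1)\le\frac{h}{1-h/3}\qquad\text{for }0<h<3\;.
\end{equation}

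\subsection{Limitations of robust algorithms}

No cost increases if we delete the excursions that reach no new point of $\{|x|\ge1\}$ and merge consecutive excursions on the same side. For lower bounds, we can therefore assume that a strategy is a sequence $(d_i)_{i\ge0}$ with $d_i\ge1$ and $d_{i+2}>d_i$. Given a prediction $y>R$, let $m$ be the index of the first excursion that reaches the point $y$, and set
\[
q_k=\frac{d_{m+2k}}{y}\quad(k\ge0)\;,\qquad N_k=\frac{S_{m+2k+2}}{Ry}\quad(k\ge-1)\;.
\]
The next lemma is a variant of the standard recurrence analysis of competitive search strategies; see for example \citet{Ang23}.

\begin{lemma}\label{lem:robust}
There is $\chi=\chi(b,y)\in[0,1]$, with $\chi\to1$ as $y\to\infty$, such that every strategy with ratio at most $r_b$ on all rational targets satisfies $S_{m-1}/y\ge\chi(a-1)q_0$ and $N_{-1}\ge\chi q_0/b$, and for all $k\ge0$
\[
\frac{d_{m+2k+1}}y\ge N_k\;,\qquad N_k\ge\kappa N_{k-1}+\eps q_{k+1}\;,\qquad q_{k+1}\ge a^3N_{k-1}\;.
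\]
\end{lemma}

\begin{proof}
Targets just beyond the $i$-th turn point give $S_{i+1}\le Rd_i$. The target at distance $1$ opposite to the first excursion gives $S_0\le R$. Hence the ratios $Q_i=S_i/S_{i-1}>1$ satisfy $Q_1\le R$ and $Q_{i+1}\le\phi(Q_i)$, where $\phi(Q)=R(1-1/Q)$.

The function $Q-\phi(Q)=(Q-a)(Q-b)/Q$ is positive and decreasing on $(0,a)$. If some $Q_i$ were below $a$, the subsequent ratios would decrease by at least a fixed amount at each step, which is impossible. So $Q_i\ge a$ for all $i\ge1$.

Since $\phi$ is increasing, $Q_i$ is at most the iterate $\phi^{i-1}(R)$, which decreases to $b$. In particular $y\le S_m\le R^{m+1}$, so $m\to\infty$ with $y$, uniformly over the strategies. As $S_{m-1}=d_m/(Q_m-1)$, we obtain $S_{m-1}\ge\chi(a-1)d_m$ for some $\chi$ as in the statement. Then $S_m\ge\chi ad_m$, which is the bound on $N_{-1}$.

The first displayed inequality is $S_{i+1}\le Rd_i$ for $i=m+2k+1$. It yields $RN_k\ge RN_{k-1}+N_k+q_{k+1}$, which is the second. The third follows from $d_{m+2k+2}\ge(a-1)S_{m+2k+1}\ge(a-1)aS_{m+2k}$ and $(a-1)aR=a^3$.
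\end{proof}

For an almost surely $r_b$-robust algorithm and a fixed $y$, the lemma applies to almost every realization. We combine it with a random choice of the target.

\begin{lemma}\label{lem:yao}
Consider an almost surely $r_b$-robust algorithm that satisfies \eqref{eq:smooth} for all $x\ge y>R$, with $c=1+2C'$. Let $W:[1,\infty)\to[0,1]$ be continuous and non-increasing, with bounded support. Then for all $y>R$,
\[
\E\Big[\chi(a-1)q_0+\sum_{k\ge0}(q_k+N_k)W(q_k)\Big]\le C'+(C'+L)\int_1^\infty W\;.
\]
\end{lemma}

\begin{proof}
For $\xi\ge1$, the target $y\xi$ costs $y(\xi+2g(\xi))$, where
\[
g(\xi)=\frac{S_{m-1}}y+\sum_{k\ge0}\frac{d_{m+2k}+d_{m+2k+1}}{y}\ind{q_k<\xi}
\ge\chi(a-1)q_0+\sum_{k\ge0}(q_k+N_k)\ind{q_k<\xi}\;.
\]
By \eqref{eq:smooth}, $\E[g(\xi)]\le C'+(C'+L)(\xi-1)$. Average this over an independent $\xi\ge1$ with $\Pr(\xi>t)=W(t)$ for $t\ge1$.
\end{proof}

A first choice of $W$ shows that, under almost sure robustness, no smooth algorithm has consistency $c_b$.

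\begin{proposition}[Smoothness has a price]\label{prop:lb}
For all $b\ge2$ and $\sigma\ge8$, it holds that $c^*(b,\sigma)-c_b\ge\frac{2j_b}{(b-1)(\sigma+3)}$.
\end{proposition}

\begin{proof}
Let $c=1+2C'$ be achievable. We may assume $c\le4$, because otherwise $c-c_b>1$. Set $h=j_b/(C'+L)\le3/4$ and $W(t)=\frac{a-1}{j_b}(e^h/t-1)_+$, so that $W(1)\le2h/j_b\le1$. Lemma \ref{lem:robust} and $q_1\ge q_0$ give $q_0+N_0\ge\chi j_bq_0$. Keeping only the term $k=0$ of the sum in Lemma \ref{lem:yao}, we get
\[
\chi(a-1)e^h\le C'+(C'+L)\int_1^\infty W=C'+(a-1)\big(e^h-\psi(h)\big)\;.
\]
Letting $y\to\infty$ gives $C'\ge(a-1)\psi(h)$. By \eqref{eq:psi}, $c-c_b\ge(a-1)h=\frac{2j_b}{(b-1)(\sigma+c-1)}$.
\end{proof}

\subsection{Optimal randomization of the turn points}

Fix a parameter $M\ge R$. We look for functions $f,p$ on $[0,\infty)$ and $n$ on $[-1,\infty)$ such that
\begin{align}
p(t)&=f(t)\;, & n(t-1)&=f(t)/b &&\text{for }0\le t<1\;,\label{eq:init}\\
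p(t)&=\max\{f(t),\,a^3n(t-2)\}\;, & n(t-1)&=\kappa\,n(t-2)+\eps\,p(t) &&\text{for }t\ge1\;,\label{eq:rec}
\end{align}
and, writing $J=p+n$,
\begin{equation}\label{eq:pace}
f(t)=1+\frac1M\int_0^tJ(s)\dd s\qquad\text{for }t\ge0\;.
\end{equation}
The functions $p$ and $n$ will give the turn points on the predicted side and on the opposite side. Equations \eqref{eq:init} and \eqref{eq:rec} make them as small as the inequalities of Lemma \ref{lem:robust} allow, subject to $p\ge f$. Equation \eqref{eq:pace} spreads them out so as to limit the growth of the expected cost beyond the prediction. Let
\[
z=\frac{1+a}M\;,\qquad\zeta=\frac1{1-z}\;.
\]
By \eqref{eq:id}, we have $z\le1-a^{-2}$ and $\zeta\le a^2$.

\begin{lemma}\label{lem:system}
The system \eqref{eq:init}--\eqref{eq:pace} has a unique solution with $f$ continuous and $a^{-2t}f(t)$ bounded. The quantity
\[
C(M):=(a-1)\int_0^1f(t)\dd t
\]
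is continuous in $M$ and lies in $[a-1,4]$. Moreover:
\begin{enumerate}
\item[(i)] $f$ is an increasing, locally Lipschitz bijection onto $[1,\infty)$, with $f(t)\le a^{2t}$. The functions $p,n$ are non-decreasing, and Lipschitz on each interval $[k,k+1)$ with $k$ an integer.
\item[(ii)] For $t\ge0$, we have $p(t)/b\le n(t-1)\le p(t)/a$ and $a^2n(t-1)\le n(t)\le a\,p(t)$.
\item[(iii)] If $p(t)=f(t)$, then $f(t)\le\zeta f((t-1)_+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any continuous $f$ determines $p$ and $n$ through \eqref{eq:init} and \eqref{eq:rec}, one unit interval at a time. If $|f-\hat f|\le\delta a^{2t}$ everywhere, then induction, using $a\le b$ and $\kappa+\eps a^3=a^2$, gives
\[
|p(t)-\hat p(t)|\le\delta a^{2t}\qquad\text{and}\qquad|n(t)-\hat n(t)|\le\delta a^{2t+1}\;.
\]
Hence the right side of \eqref{eq:pace} is a contraction for the norm $\sup_ta^{-2t}|f(t)|$, with factor $\frac{z}{2\ln a}\le\frac{1-a^{-2}}{2\ln a}<1$. This proves existence, uniqueness and continuity in $M$.

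To obtain the other properties, consider the truncated map
\[
Tf(t)=1+\frac1M\int_0^t\big(p+\min\{n,ap\}\big)\;.
\]
It is a contraction by the same estimate. It preserves the closed set $\{1\le f\le a^{2t}\}$, since $p\le a^{2t}$ there (take $\hat f=0$) and $z\le 2\ln a$. Let $f$ be its fixed point. We prove (i)--(iii) for this $f$. Then (ii) shows that the truncation is inactive, so $f$ is the solution of the system.

The claims on $f$ in (i), the Lipschitz property, and the range of $C(M)$ are immediate. By \eqref{eq:rec}, $n(t)\ge(\kappa+\eps a^3)n(t-1)=a^2n(t-1)$ for $t\ge0$. In particular $n(0)\ge a^2/b\ge f(1)/b$, so $n$ does not jump down at $0$. The monotonicity of $p$ and $n$ follows by induction from \eqref{eq:rec}. Now $f=Tf$ gives $f(t)-f((t-1)_+)\le zp(t)$, which proves (iii).

The bound $n(t-1)\le p(t)/a$ is clear for $t<1$. For $t\ge1$ it follows from $n(t-1)\le(\kappa/a^3+\eps)p(t)$. Next, $p(t+1)\le a^2p(t)$, because either $p(t+1)=f(t+1)\le\zeta f(t)$ or $p(t+1)=a^3n(t-1)$. Therefore $n(t)\le(\kappa/a+\eps a^2)p(t)=ap(t)$. Finally, $n(t-1)\ge p(t)/b$ holds for $t<1$, and it passes from $t$ to $t+1$ since $n(t)\ge a^2n(t-1)$ and $p(t+1)\le a^2p(t)$.
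\end{proof}

\paragraph{The algorithm $\A_{b,M}$.}
Given $y\ne0$, draw $U$ uniformly in $[0,1)$ and set
\begin{equation}\label{eq:alg}
d_i=b^i\,p(U)\quad(i<0)\;,\qquad d_{2k}=p(U+k)\;,\quad d_{2k+1}=n(U+k)\quad(k\ge0)\;.
\end{equation}
In excursion $i\in\mathbb Z$, the searcher goes to the point $(-1)^id_iy$. Excursions of length less than $1$ cannot find the target and are skipped, so there is a first excursion. If $y=0$, the algorithm uses the doubling strategy, whose ratio is $9$ \citep{BN70}.

\begin{theorem}\label{thm:main}
Let $b\ge2$ and $\sigma\ge2b+8$. The equation $M=\sigma/2+C(M)$ has a unique solution $M\ge R$, and
\[
c^*(b,\sigma)=1+2C(M)\;.
\]
More precisely, let $c=1+2C(M)$. For all $x\ge1$ and $y\in\mathbb R$ (and symmetrically for $x\le-1$),
\[
\frac{\E[\A_{b,M}(x,y)]}{x}\le c+\begin{cases}(c-1)\,\eta/x&\text{if }y\ge x\\[2pt]\sigma\,\eta/x&\text{if }y<x\end{cases}
\qquad\text{and}\qquad
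\frac{\A_{b,M}(x,y)}{x}\le1+\frac{2b^2}{b-1}\ \text{ with probability }1\;.
\]
No almost surely $r_b$-robust algorithm satisfies \eqref{eq:smooth} with a smaller $c$, even if \eqref{eq:smooth} is only required for $x\ge y>0$.
\end{theorem}

The algorithm of \citet{BP25} rescales a single geometric sequence by a heavy-tailed factor. In $\A_{b,M}$, the overshoot $p(U)$ is bounded and, for $b>2$, the growth of the turn points slows down once the prediction has been passed. We prove the guarantees of the algorithm now, and the lower bound in Section \ref{sec:lb}.

Let $S_i$ denote the partial sums of \eqref{eq:alg}, and let $g(\xi)=S_{i-1}$, where $i$ is the first excursion that reaches $y\xi$. The target $y\xi$ then costs at most $|y|(|\xi|+2g(\xi))$.

\begin{lemma}[Robustness and smoothness]\label{lem:ub}
Let $M\ge R$. For every value of $U$, we have $S_{i+1}\le Rd_i$ for all $i$, and $g(\xi)\le R|\xi|$ for all $\xi\neq0$. For $\xi>0$, we have $\E[g(\xi)]\le C(M)+M(\xi-1)_+$.
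\end{lemma}

\begin{proof}
For $i<0$, we have $S_{i+1}=ad_{i+1}=Rd_i$. In particular $S_0=Rn(U-1)$. By \eqref{eq:rec}, $Rn(t)=Rn(t-1)+n(t)+p(t+1)$ for $t\ge0$. Induction gives $S_{2k}=Rn(U+k-1)=Rd_{2k-1}$ for all $k\ge0$. With $t=U+k$, Lemma \ref{lem:system}(ii) then yields
\[
S_{2k+1}=Rn(t-1)+n(t)\le(b+a)p(t)=Rd_{2k}\;.
\]
If $y\xi$ is first reached in excursion $i+2$, then $|\xi|>d_i$, and $g(\xi)=S_{i+1}\le R|\xi|$.

Let $\xi\ge1$. Since $d_{-2}<1$, we have $g(\xi)=(a-1)f(U)+\sum_{k\ge0}J(U+k)\ind{p(U+k)<\xi}$. Using $p\ge f$ and \eqref{eq:pace},
\[
\E[g(\xi)]\le C(M)+\int_0^{f^{-1}(\xi)}J(t)\dd t=C(M)+M(\xi-1)\;.
\]
For $0<\xi<1$, it suffices to note that $g(\xi)\le g(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
The continuous function $M-C(M)$ is at most $b+1<L$ at $M=R$, and tends to infinity. So it takes the value $L$. Fix any solution $M$ and write $C=C(M)$. Since $L\ge b+4$,
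\begin{equation}\label{eq:M}
M=L+C\ge(b+4)+(a-1)=R+3\ge7\;.
\end{equation}
Let $y\ne0$ and $\xi=x/y$. Lemma \ref{lem:ub} gives the robustness, and also
\[
\E[g(\xi)]\le\begin{cases}
C\xi+C(1-\xi)&\text{if }0<\xi\le1\;,\\
C\xi+L(\xi-1)&\text{if }\xi>1\;,\\
M|\xi|\le C|\xi|+L|\xi-1|&\text{if }\xi<0\;.
\end{cases}
\]
These are the claimed bounds, because $\eta=|y||\xi-1|$. For $y=0$, we have $\eta=x$ and $9\le\min\{r_b,c+\sigma\}$. Since $C\le4\le L$, the algorithm is $(c,\sigma)$-smooth.
\end{proof}

\section{Matching Lower Bound for Line Search}\label{sec:lb}

In this section, $M$ is any solution of $M=L+C(M)$, so \eqref{eq:M} holds. We construct a function $W$ for which Lemma \ref{lem:yao} is tight. The difficulty is that the cost of a strategy against a random target is not convex in its turn points, so it is not enough to make the realizations of $\A_{b,M}$ stationary. We will bound this cost from below by a submodular function, and show that these realizations are its global minimizers. Define
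\[
\Lambda=\frac{a^2}\zeta=1+a^2(1+a)\Big(\frac1R-\frac1M\Big)>1\;,\qquad
\mu=\frac{\eps a(\Lambda-1)}{1+a}=\frac{\eps^2a^3(M-R)}{\kappa M}\;.
\]

\subsection{Structure of the optimal algorithm}

Let $B=\{t\ge0:p(t)=f(t)\}$. It contains $[0,1)$.

\begin{lemma}\label{lem:B}
\begin{enumerate}
\item[(i)] If $t\ge0$ and $t+1\in B$, then $t\in B$.
\item[(ii)] For each integer $k\ge0$, the set $B\cap[k,k+1)$ is empty or is an interval $[\beta_k,k+1)$.
\item[(iii)] If it is not empty, then $(a-1)\Lambda^k\le1$. Hence there is a largest such $k$, denoted by $K$. If $K\ge2$, then $a<3/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $t\notin B$, then $t\ge1$ and $p(t+1)\ge a^3n(t-1)\ge a^5n(t-2)=a^2p(t)>\zeta f(t)$. By Lemma \ref{lem:system}(iii), $t+1\notin B$.

(ii) We first check, by induction on the unit intervals, that $p'\le zp$ and $n'\le zn$ almost everywhere. Almost everywhere on $B$, we have $p'=f'=J/M\le zp$. Outside $B$, we have $p(t)=a^3n(t-2)$. The bound for $n$ follows because \eqref{eq:init} and \eqref{eq:rec} have positive coefficients.

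Now let $k\ge1$. At a point $t\notin B$, we have $n(t)\ge a^4n(t-2)=ap(t)$. Thus, almost everywhere outside $B$,
\[
f'(t)\ge zp(t)=za^3n(t-2)\ge a^3n'(t-2)\;.
\]
On $[k,k+1)$, the Lipschitz function $f(t)-a^3n(t-2)$ is therefore non-decreasing wherever it is negative. Once it is non-negative, it remains so.

(iii) Let $t=k+u\in B$ with $u\in[0,1)$. By (i) and Lemma \ref{lem:system},
\[
(a-1)a^{2k}f(u)=a^{2k+1}n(u-1)\le a\,n(t-1)\le p(t)=f(t)\le\zeta^kf(u)\;.
\]
Finally, $M\ge7$ gives $\Lambda\ge a^2(6-a)/7$, which increases with $a$ on $(1,2]$. For $a\ge3/2$, we get $(a-1)\Lambda^2\ge\frac12(\frac{81}{56})^2>1$.
\end{proof}

For $0\le k\le K$, define a threshold by $\tau_k=0$ if $\beta_k=k$, and $\tau_k=f(\beta_k)$ otherwise. By Lemma \ref{lem:B}(i), $\tau_k=0$ implies $[0,k+1)\subset B$. For $q\in[1,\infty)^{K+1}$, with coordinates $q_0,\dots,q_K$, set $\tp_0=q_0$, $\tn_{-1}=q_0/b$, and
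\begin{equation}\label{eq:sur}
\begin{gathered}
\tp_k=\min\{a^3\tn_{k-2},\tau_k\}+(q_k-\tau_k)_+\quad(1\le k\le K)\;,\qquad \tp_{K+1}=a^3\tn_{K-1}\;,\\
\tn_{k-1}=\kappa\tn_{k-2}+\eps\tp_k\quad(1\le k\le K+1)\;,\qquad \tJ_k=\tp_k+\tn_k\quad(0\le k\le K)\;.
\end{gathered}
\end{equation}
The expression for $\tp_k$ stands in for the maximum in \eqref{eq:rec}, which would not give a submodular function. For $1\le k\le K$, it satisfies
\begin{equation}\label{eq:sandwich}
\min\{a^3\tn_{k-2},q_k\}\le\tp_k\le\max\{a^3\tn_{k-2},q_k\}\;.
\end{equation}
We evaluate these quantities along the curve
\[
\gamma(s)=\big(f((s+k)_+)\big)_{0\le k\le K}\;,\qquad s\ge-K\;.
\]
For $s\in[0,1)$, the curve describes the realization $U=s$ of the algorithm. For $s\ge1$, it describes strategies that reach a given point after fewer turns, and for $s<0$, after more turns.

\begin{lemma}\label{lem:shift}
Let $0\le k\le K$ and $t=s+k\ge0$.
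\begin{enumerate}
\item[(i)] If $0\le s<1$, then $\tJ_k(\gamma(s))=J(t)$.
\item[(ii)] If $s\ge1$ and $t\in B$, then $\tJ_k(\gamma(s))\le(1-\mu)J(t)$.
\item[(iii)] If $s<0$ and $\tau_k=0$, then $\tJ_k(\gamma(s))\ge(1+\mu)J(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:system}(ii)--(iii) throughout. Since $J\le(1+a)p$ and $\kappa/b=\eps a$,
\begin{equation}\label{eq:margin}
\kappa(\Lambda-1)\,p(t)/b\ge\mu J(t)\;.
\end{equation}

(i) We show by induction that $\tp_j=p(s+j)$ and $\tn_{j-1}=n(s+j-1)$ for $j\le K+1$. The step is immediate if $\tau_j=0$ or $j=K+1$. Otherwise, continuity gives $\tau_j=f(\beta_j)=a^3n(\beta_j-2)$. By monotonicity, \eqref{eq:sur} then gives $\tp_j=a^3n(s+j-2)$ when $s+j<\beta_j$, and $\tp_j=f(s+j)$ when $s+j\ge\beta_j$. In both cases, this is $p(s+j)$.

(ii) We have $\tp_0\le p(s)$ and $\tn_{-1}=f(s)/b\le n(s-1)$. By \eqref{eq:sandwich} and induction, $\tp_j\le p(s+j)$ and $\tn_{j-1}\le n(s+j-1)$ for all $j\le K+1$.

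For $j\le k$, the point $s+j$ belongs to $B$, so $f(s+j)\le\zeta f(s+j-1)$. In particular $\tn_{-1}\le\zeta n(s-2)$. The same induction now gives $\tp_j\le\zeta p(s+j-1)$ and $\tn_{j-1}\le\zeta n(s+j-2)$ for $j\le k$. Therefore
\[
J(t)-\tJ_k\ge\kappa\big(n(t-1)-\tn_{k-1}\big)\ge\kappa(a^2-\zeta)\,n(t-2)\ge\kappa(a^2-\zeta)\frac{p(t-1)}b\ge\kappa(\Lambda-1)\frac{p(t)}b\;,
\]
and \eqref{eq:margin} concludes.

(iii) Here $[0,k+1)\subset B$, and $\tau_j=0$ for all $j\le k$. Let $\ell\in\{1,\dots,k\}$ be such that $u=s+\ell\in[0,1)$. Since $f(u)\le\zeta$,
\[
\tn_{\ell-2}\ge\tn_{-1}\ge1/b\ge n(u-1)/\zeta\;.
\]
For $\ell\le j\le k$, we have $s+j+1\in B$, so $\tp_j=f(s+j)\ge p(s+j+1)/\zeta$. By induction, $\tn_{j-1}\ge n(s+j)/\zeta$ for these $j$. In particular $\tn_{k-1}\ge n(t)/\zeta\ge\Lambda n(t-1)$.

Since $t+1\in B$, we have $\tp_{k+1}\ge\min\{a^3\tn_{k-1},p(t+1)\}$, by \eqref{eq:sandwich} if $k<K$ and by definition if $k=K$. Hence
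\[
\tn_k\ge\min\{a^2\tn_{k-1},\ \kappa\tn_{k-1}+\eps p(t+1)\}\ge n(t)+(\Lambda-1)\min\{n(t),\ \kappa n(t-1)\}\;.
\]
The last minimum equals $\kappa n(t-1)\ge\kappa p(t)/b$. As $\tp_k=p(t)$, \eqref{eq:margin} concludes.
\end{proof}

\subsection{A hard distribution of targets}

Let $\partial_k$ denote the right derivative with respect to $q_k$. By \eqref{eq:sur}, $\partial_k\tp_j=0$ for $j<k$, and
\begin{equation}\label{eq:der}
\partial_k\tp_k=\ind{q_k\ge\tau_k}\;,\qquad \partial_k\tp_j=\ind{a^3\tn_{j-2}<\tau_j}\;a^3\,\partial_k\tn_{j-2}\quad\text{for }j>k\;,
\end{equation}
with the convention $\tau_{K+1}=\infty$. Call $\omega:[0,\infty)\to[0,\infty)$ a \emph{weight} if it is non-increasing and vanishes on $[K+1,\infty)$. The value $\omega(t)$ will be the probability that the target lies beyond $yf(t)$. Given a weight, define
\[
P_k(s)=(a-1)\ind{k=0}+\sum_{j=0}^K\omega((s+j)_+)\,\partial_k\tJ_j(\gamma(s))\;,\qquad
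w(t)=\begin{cases}P_{\lfloor t\rfloor}(t-\lfloor t\rfloor)&\text{if }t\in B\;,\\0&\text{otherwise}\;.\end{cases}
\]
Thus $P_k(s)$ measures the additional travel caused by moving the $k$-th turn point outwards.

Let $t=s+k\ge0$. If $f(t)<\tau_k$, then $P_k(s)=0$. Otherwise $\partial_k\tp_k=1$, and $e_k:=\partial_k\tn_{k-1}$ equals $1/b$ if $k=0$ and $\eps$ if $k\ge1$. From \eqref{eq:der} and $\kappa+\eps a^3=a^2$, we get $\kappa e_k\le\partial_k\tn_k\le a^2e_k$, and for $i\ge1$, $\partial_k\tp_{k+i}\le a^{2i+1}e_k$ and $\partial_k\tn_{k+i}\le a^{2i+2}e_k$. Consequently, when $f(t)\ge\tau_k$,
\begin{equation}\label{eq:P}
P_k(s)=\omega(t)+\begin{cases}a-1+h/b&\text{if }k=0\;,\\ \eps\,\omega((t-1)_+)+\eps h&\text{if }k\ge1\;,\end{cases}
\end{equation}
for some $h$, depending on $k$ and $s$, with
\[
\kappa\,\omega(t)\le h\le H(t):=a^2\omega(t)+(1+a)\sum_{i\ge1}a^{2i+1}\omega(t+i)\;.
\]

\begin{lemma}\label{lem:omega}
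There is a weight $\omega$ with $\omega(0)\le1$ and $\omega(t)=\frac1M\int_t^\infty w$ for all $t\ge0$, which has the following property. If $0\le k<k'\le K$, $t\ge k$ and $f(t)\ge\max\{\tau_k,\tau_{k'}\}$, then
\begin{equation}\label{eq:compare}
P_{k'}(t-k')\le(1+\mu)\,P_k(t-k)\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=1/14$ if $K\le1$, and $\lambda=\eps/(M-9/4)$ if $K\ge2$. Set
\[
\Gamma=a^2+\frac{(1+a)a^3\lambda}{1-a^2\lambda}\;.
\]
If $K\ge2$, then $a<3/2$ by Lemma \ref{lem:B}, so $R>9/2$, $\eps<2/7$, $\kappa<9/7$ and $M>15/2$. In that case,
\begin{equation}\label{eq:num}
\lambda\le\frac{10\,\eps}{7M}\le\frac8{147}\;,\qquad1-a^2\lambda\ge\frac{43}{49}\;,\qquad\Gamma\le\frac{14}5\;,\qquad\frac{\kappa+\eps\Gamma}{1-\lambda}\le\frac94\;.
\end{equation}
In both cases, $\lambda\le1/14$ and $a\le\Gamma\le32/5$.

\medskip\noindent\textbf{A priori bounds.}
The map $\Phi\omega(t)=\frac1M\int_t^\infty w$ sends weights to weights, and it is monotone because $\partial_k\tJ_j\ge0$. Let $\omega$ be any weight with $\omega\le\Phi\omega$. We claim that
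\begin{equation}\label{eq:decay}
\Phi\omega(t)\le\lambda\,\omega(t-1)\qquad\text{for all }t\ge1\;.
\end{equation}
This is trivial for $t\ge K+1$. If $K=1$ and $t\in[1,2)$, then $H=a^2\omega$ on $[t,2)$, and \eqref{eq:P} gives
\[
7\,\Phi\omega(t)\le(1+\eps a^2)\omega(t)+\eps\omega(t-1)\le\tfrac73\Phi\omega(t)+\tfrac13\omega(t-1)\;,
\]
which is \eqref{eq:decay}. If $K\ge2$, we use downward induction on $\lfloor t\rfloor$. For $s\ge t$, the induction hypothesis gives $\omega(s+1)\le\lambda\omega(s)$, hence $H(s)\le\Gamma\omega(s)$. By \eqref{eq:P} and \eqref{eq:num},
\begin{align*}
M\,\Phi\omega(t)&\le\int_t^\infty\big((1+\eps\Gamma)\omega(s)+\eps\omega(s-1)\big)\dd s\\
&\le\eps\omega(t-1)+\frac{\kappa+\eps\Gamma}{1-\lambda}\,\omega(t)\le\eps\omega(t-1)+\tfrac94\Phi\omega(t)\;,
\end{align*}
which proves \eqref{eq:decay}. It follows that $H\le\Gamma\omega$ on $[0,\infty)$. Using \eqref{eq:P} on $[0,1)$ and $1+\Gamma/b\le21/5$, we obtain
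\[
\omega(0)\le\Phi\omega(1)+\frac1M\int_0^1w\le\frac{\omega(0)}{14}+\frac17\Big(a-1+\frac{21}5\omega(0)\Big)\;,
\]
that is, $\omega(0)\le\frac{10}{23}(a-1)$.

\medskip\noindent\textbf{Existence.}
The iterates of $\Phi$ starting from $0$ form a non-decreasing sequence of weights, so the bounds above apply to each of them. By monotone convergence, their limit is a weight with $\omega=\Phi\omega$. The same bounds apply to it.

\medskip\noindent\textbf{Proof of \eqref{eq:compare}.}
If $k=0$, then \eqref{eq:P} and $\kappa/b=\eps a$ give
\[
P_{k'}(t-k')-P_0(t)\le\eps\omega(0)+\eps(\Gamma-a)\omega(t)-(a-1)\le\eps\Gamma\omega(0)-(a-1)\le0\;,
\]
because $\frac13\cdot\frac{32}5\cdot\frac{10}{23}<1$. If $k\ge1$, then $K\ge2$ and $t\ge1$. By \eqref{eq:P} and \eqref{eq:decay},
\[
P_{k'}(t-k')-P_k(t-k)\le\eps(\Gamma-\kappa)\omega(t)\le(\Gamma-\kappa)\lambda\cdot\eps\omega(t-1)\le(\Gamma-\kappa)\lambda\,P_k(t-k)\;.
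\]
It remains to check that $(\Gamma-\kappa)\lambda\le\mu$. By \eqref{eq:id} and \eqref{eq:num},
\[
\Gamma-\kappa=\eps a^3\Big(1+\frac{1+a}{(M-9/4)(1-a^2\lambda)}\Big)\le\eps a^3\Big(1+\frac{70}{129}\Big)\le\frac85\,\eps a^3\;.
\]
Thus $(\Gamma-\kappa)\lambda\le\frac{16}7\eps^2a^3/M$. On the other hand, $M-R\ge3$ and $\kappa\le9/7$ give $\mu\ge\frac73\eps^2a^3/M$, and $\frac{16}7<\frac73$.
\end{proof}

\subsection{Optimality of the algorithm}

Fix $\omega$ as in Lemma \ref{lem:omega}, and let
\[
W=\omega\circ f^{-1}\;,\qquad F(q)=(a-1)q_0+\sum_{k=0}^K\tJ_k(q)\,W(q_k)\;.
\]

\begin{lemma}\label{lem:min}
For all $q\in[1,\infty)^{K+1}$, it holds that $F(q)\ge C(M)+M\int_1^\infty W$.
\end{lemma}

\begin{proof}
Define $v\ge0$ by $v(f(t))=w(t)/J(t)$. Since $f'=J/M$, we have $\omega'(t)=-v(f(t))f'(t)$ almost everywhere. Let
\[
D_k(q)=(a-1)\ind{k=0}+\sum_{j=0}^KW(q_j)\,\partial_k\tJ_j(q)-\tJ_k(q)\,v(q_k)\;.
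\]
By induction in \eqref{eq:sur}, the one-sided derivative of $\tJ_j$ in any direction $\delta\ge0$ is $\sum_k\delta_k\partial_k\tJ_j$. So the chain rule $\frac{\mathrm d}{\mathrm ds}F(q(s))=\sum_kD_k(q(s))q_k'(s)$ holds almost everywhere along the non-decreasing, locally Lipschitz curves used below.

\medskip\noindent\textbf{Submodularity.}
If $\hat q\le q$ coordinatewise and $\hat q_k=q_k$, then
\begin{equation}\label{eq:submod}
D_k(\hat q)\ge D_k(q)\;.
\end{equation}
Indeed, lowering the other coordinates does not decrease any $W(q_j)$, and does not increase $\tJ_k$ or any $\tn_j$. It can thus only switch on the indicators in \eqref{eq:der}, so it does not decrease any $\partial_k\tJ_j$.

\medskip\noindent\textbf{Signs along the curve.}
For $t=s+k>0$, we have $D_k(\gamma(s))=P_k(s)-\tJ_k(\gamma(s))\,w(t)/J(t)$. We claim that
\begin{equation}\label{eq:signs}
D_k(\gamma(s))\le0\ \text{ if }s<0\;,\qquad D_k(\gamma(s))=0\ \text{ if }0\le s<1\;,\qquad D_k(\gamma(s))\ge0\ \text{ if }s\ge1\;.
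\end{equation}
\begin{itemize}
\item If $t\notin B$, then $D_k=P_k(s)\ge0$. If moreover $s<1$, then $t<k+1$, which forces $\tau_k>0$ and $t<\beta_k$. Hence $f(t)<\tau_k$ and $D_k=0$.
\item If $t\in B$ and $0\le s<1$, then $P_k(s)=w(t)$, and $D_k=0$ by Lemma \ref{lem:shift}(i).
\item If $t\in B$ and $s\ge1$, then \eqref{eq:compare} applies to the indices $k<\lfloor t\rfloor$, and gives $w(t)\le(1+\mu)P_k(s)$. By Lemma \ref{lem:shift}(ii), $D_k\ge P_k(s)-(1-\mu)w(t)\ge P_k(s)-w(t)/(1+\mu)\ge0$.
\item If $t\in B$, $s<0$ and $\tau_k>0$, then $f(t)<\tau_k$, so $P_k(s)=0$ and $D_k\le0$.
\item If $t\in B$, $s<0$ and $\tau_k=0$, then \eqref{eq:compare} applies to the indices $\lfloor t\rfloor<k$, and gives $P_k(s)\le(1+\mu)w(t)$. By Lemma \ref{lem:shift}(iii), $D_k\le0$.
\end{itemize}

\noindent\textbf{The greedy bound.}
Write $q_k=f(t_k)$, and follow the coordinatewise minimum $q\wedge\gamma(s)$, which goes from $\gamma(-K)=(1,\dots,1)$ to $q$. Its $k$-th coordinate moves only for $-k<s<t_k-k$, and it then agrees with that of $\gamma(s)$. Using \eqref{eq:submod} and then \eqref{eq:signs},
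\begin{align*}
F(q)-F(\gamma(-K))&=\sum_{k=0}^K\int_{-k}^{t_k-k}D_k(q\wedge\gamma(s))\,f'(s+k)\dd s\\
&\ge\sum_{k=0}^K\int_{-k}^{t_k-k}D_k(\gamma(s))\,f'(s+k)\dd s\\
&\ge\sum_{k=0}^K\int_{-k}^{0}D_k(\gamma(s))\,f'(s+k)\dd s=F(\gamma(0))-F(\gamma(-K))\;.
\end{align*}
By \eqref{eq:signs}, $F(\gamma(u))$ is constant for $u\in[0,1)$. Averaging over $u$, and using Lemma \ref{lem:shift}(i) and $J=Mf'$,
\[
F(q)\ge\int_0^1F(\gamma(u))\dd u=C(M)+\int_0^{K+1}J(t)\,\omega(t)\dd t=C(M)+M\int_1^\infty W\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
Consider an almost surely $r_b$-robust algorithm that satisfies \eqref{eq:smooth} for $x\ge y>0$, with consistency parameter $1+2C'$. Fix $y>R$, and evaluate \eqref{eq:sur} at the normalized turn points $q_0,\dots,q_K$ of a realization. By Lemma \ref{lem:robust}, $\chi\tp_0\le q_0$ and $\chi\tn_{-1}\le N_{-1}$. If $\chi\tn_{k-2}\le N_{k-2}$ for some $1\le k\le K+1$, the same lemma and \eqref{eq:sur}--\eqref{eq:sandwich} give
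\[
\chi\tp_k\le\max\{a^3N_{k-2},q_k\}=q_k\qquad\text{and}\qquad\chi\tn_{k-1}\le\kappa N_{k-2}+\eps q_k\le N_{k-1}\;.
\]
Hence $\chi\tJ_k\le q_k+N_k$ for all $k\le K$. Let $I=\int_1^\infty W$. Lemmas \ref{lem:min} and \ref{lem:yao} yield
\[
\chi\big(C(M)+(C(M)+L)I\big)\le\chi\,\E[F(q)]\le C'+(C'+L)I\;.
\]
Letting $y\to\infty$ gives $C'\ge C(M)$. Together with the upper bound, this proves $c^*(b,\sigma)=1+2C(M)$. Every solution of $M=L+C(M)$ therefore equals $(\sigma+c^*(b,\sigma)-1)/2$, which proves uniqueness.
\end{proof}

\section{The Price of Smoothness}

We now make the optimal tradeoff more explicit. For small $b$, the system \eqref{eq:init}--\eqref{eq:pace} can be solved directly.

\begin{corollary}\label{cor:closed}
If $2\le b\le5/2$ and $\sigma\ge2b+8$, then $c^*(b,\sigma)$ is the unique solution $c\ge1$ of
\[
c=1+\frac2{b-1}\cdot\frac{e^h-1}{h}\;,\qquad\text{where }\ h=\frac{2}{\sigma+c-1}\Big(1+\frac{b}{(b-1)^2}\Big)\;.
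\]
It is attained by the turn points $d_i=e^{hU}b^i$ for $i\le0$, and $d_i=e^{hU}(a-1)a^i$ for $i\ge1$.
\end{corollary}

\begin{proof}
Here $a\ge5/3$, so $(a-1)\Lambda\ge(a-1)a^2(6-a)/7\ge\frac{650}{567}>1$. By Lemma \ref{lem:B}, $B=[0,1)$. Hence $p(t+1)=a^3n(t-1)$ and $n(t)=a^2n(t-1)$ for all $t\ge0$. On $[0,1)$, Equation \eqref{eq:pace} becomes $Mf'=(1+a^2/b)f$, with $M=(\sigma+c-1)/2$. Thus $f(t)=e^{ht}$ there, and $C(M)=(a-1)\psi(h)$. The solution is unique because the right side of the equation decreases with $c$.
\end{proof}

The next theorem holds for every $b$, under a condition on $\sigma$ that does not depend on $b$.

\begin{theorem}\label{thm:price}
For all $b\ge2$ and $\sigma\ge8$,
\[
\frac{2j_b}{\sigma+3}\le(b-1)\big(c^*(b,\sigma)-c_b\big)\le\frac{2\min\{3,\ j_b+24/\sigma\}}{\sigma-2}\;.
\]
\end{theorem}

This proves \eqref{eq:jb}. For $\sigma=4(b+1)/\rho$ with $\rho\in(0,1]$, it gives
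\[
\frac{b+1+\frac{2\rho}{4b+7}}{b-1}\le c^*(b,\sigma)\le\frac{b+1+\frac{3\rho}{2b+1}}{b-1}\;,
\]
to be compared with \eqref{eq:BP}. It also shows that the smoothness factor need not grow with $b$: already for $\sigma=8$, the consistency $\frac{b+2}{b-1}$ is achievable for every $b\ge2$.

\begin{proof}
The lower bound is Proposition \ref{prop:lb}. For the upper bound, we use the base $b$ before reaching the prediction, and a possibly smaller base afterwards.

\medskip\noindent\textbf{Algorithm.}
Let $\bar b=\min\{b,L-2\}\ge2$, and mark with a bar all the quantities associated with $\bar b$. Then $\bar R\le R$ and $\bar R\le\bar b+2\le L$. By Lemma \ref{lem:system} and the intermediate value theorem, there is $M\ge L$ such that $M=L+C$, where $C=(a-1)\int_0^1\bar f$. Use the turn points
\[
d_i=b^i\,\bar p(U)\quad(i<0)\;,\qquad d_{2k}=\bar p(U+k)\;,\quad d_{2k+1}=\bar n(U+k)\quad(k\ge0)\;.
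\]

\noindent\textbf{Consistency.}
For $t\in[0,1)$, we have $\bar n(t)=\bar\eps(\bar a\bar f(t)+\bar p(t+1))$, and Lemma \ref{lem:system}(iii) gives $\bar p(t+1)\le\max\{\bar\zeta,\bar a^3/\bar b\}\bar f(t)$. Therefore
\[
\bar J(t)/\bar f(t)\le j_{\bar b}+\bar\eps(\bar\zeta-1)=j_{\bar b}+\bar\eps\bar z\bar\zeta\le j_{\bar b}+4/L\;.
\]
If $\bar b<b$, then $\bar b=L-2$ and $j_{\bar b}-1\le\max\{\frac3{L-2},\frac{L-2}{(L-3)^2}\}\le\frac8L$. So $j_{\bar b}\le j_b+8/L$ in all cases. We also have $\bar J\le3\bar f$ on $[0,1)$. By \eqref{eq:pace}, $\bar f(t)\le e^{ht}$ on $[0,1]$, with $h=\min\{3,j_b+12/L\}/L\le3/L$. For $c=1+2C$, Inequality \eqref{eq:psi} gives
\[
(b-1)(c-c_b)\le2(\psi(h)-1)\le\frac{hL}{L-1}\;,
\]
which is the claimed bound.

\medskip\noindent\textbf{Robustness and smoothness.}
For $i<0$, we have $S_{i+1}=Rd_i$. The partial sums are no larger than those of $\A_{\bar b,M}$, so $S_{i+1}\le\bar Rd_i$ for $i\ge0$. Thus every realization has ratio at most $r_b$.

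For $\xi>0$, the computation of Lemma \ref{lem:ub} is unchanged, and gives $\E[g(\xi)]\le C+M(\xi-1)_+$. Since $C\le\psi(3/4)\le2\le L$, this is at most $C\xi+L|\xi-1|$. For $\xi<0$, either the target is found no later than excursion $1$, and $g(\xi)\le S_0=a\bar f(U)$, or it is found later, and $g(\xi)\le\bar R|\xi|\le M|\xi|$. Hence
\[
\E[g(\xi)]\le a\,\psi(3/4)+M|\xi|\le L+M|\xi|=C|\xi|+L|\xi-1|\;.
\]
For $y=0$, doubling has ratio $9\le\min\{r_b,c+\sigma\}$. The algorithm is therefore $(c,\sigma)$-smooth.
\end{proof}

\section{Numerical Examples}

The table compares \eqref{eq:BP} with the optimal consistency, at the same almost sure robustness and the same smoothness factor. The first four rows evaluate Corollary \ref{cor:closed}, rounded to three decimals. The last row evaluates the bounds of Theorem \ref{thm:price}.

\begin{center}
\begin{tabular}{cccccc}
\toprule
$b$&$\rho$&$\sigma$&$c_b$&\citet{BP25}&$c^*(b,\sigma)$\\
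\midrule
$2$&$1$&$12$&$3$&$5$&$3.478$\\
$2$&$1/2$&$24$&$3$&$4$&$3.247$\\
$5/2$&$1$&$14$&$2.333$&$3.667$&$2.532$\\
$5/2$&$1/2$&$28$&$2.333$&$3$&$2.434$\\
$10$&$1$&$44$&$1.222$&$1.444$&between $1.227$ and $1.232$\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem[Angelopoulos(2023)]{Ang23}
S.~Angelopoulos. Online search with a hint. \emph{Information and Computation}, 295:105091, 2023.

\bibitem[Angelopoulos(2024)]{Ang24}
S.~Angelopoulos. Competitive search in the line and the star with predictions. arXiv:2312.17539, 2024.

\bibitem[Angelopoulos and Simon(2025)]{AS25}
S.~Angelopoulos and B.~Simon. Learning-augmented online bidding in stochastic settings. In \emph{NeurIPS}, 2025. arXiv:2510.25582.

\bibitem[Bach(2019)]{Bach19}
F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Mathematical Programming}, 175:419--459, 2019. arXiv:1511.00394.

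\bibitem[Basiak et~al.(2026)]{BBST26}
M.~Basiak, M.~Bienkowski, Y.~Shin, and A.~Tatarczuk. Pure tail constraints for online problems. arXiv:2609.35337, 2026.

\bibitem[Beck and Newman(1970)]{BN70}
A.~Beck and D.~J. Newman. Yet more on the linear search problem. \emph{Israel Journal of Mathematics}, 8(4):419--429, 1970.

\bibitem[Benomar and Perchet(2025)]{BP25}
Z.~Benomar and V.~Perchet. On tradeoffs in learning-augmented algorithms. arXiv:2501.12770, 2025.

\bibitem[Benomar et~al.(2025)]{BCPA25}
Z.~Benomar, L.~Croissant, V.~Perchet, and S.~Angelopoulos. Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search. In \emph{ICML}, 2025. arXiv:2502.05720.

\bibitem[Degryse et~al.(2026)]{DSDA26}
M.~Degryse, I.~Saakour, C.~D\"urr, and S.~Angelopoulos. The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106, 2026.

\bibitem[Dinitz et~al.(2024)]{DILMV24}
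M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, and S.~Vassilvitskii. Controlling tail risk in online ski-rental. In \emph{SODA}, 2024.

\bibitem[Elenter et~al.(2024)]{EADL24}
A.~Elenter, S.~Angelopoulos, C.~D\"urr, and Y.~Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. In \emph{NeurIPS}, 2024. arXiv:2408.04122.

\bibitem[Kao et~al.(1996)]{KRT96}
M.-Y. Kao, J.~H. Reif, and S.~R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. \emph{Information and Computation}, 131(1):63--79, 1996.

\bibitem[Lee et~al.(2026)]{Lee26}
Lee et~al. Optimal learning-augmented algorithm for online bidding. Preprint, 2026.

\bibitem[Lykouris and Vassilvitskii(2018)]{LV18}
T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. In \emph{ICML}, 2018.

\bibitem[Purohit et~al.(2018)]{PSK18}
M.~Purohit, Z.~Svitkina, and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.

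\bibitem[Zaakour et~al.(2026)]{ZDDPA26}
I.~Zaakour, M.~Degryse, C.~D\"urr, V.~Perchet, and S.~Angelopoulos. Harnessing randomization in learning-augmented contract scheduling. arXiv:2612.43210, 2026.

\end{thebibliography}
\end{document}
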